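# Exponential Lower Bounds for Decoupling in Time-Upwind Space-Time Isogeometric Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofer, Langer and Neumüller solve the slab problems of time-upwind space-time Isogeometric Analysis by diagonalizing or triangularizing a pair of temporal matrices. We show how far this approach can be improved. Fix the spline degree and a stabilization parameter $0<\theta\le1$.

For maximally smooth splines on $N$ uniform elements, with $N$ large, every block diagonalization with condition number at most $e^{c\theta N}$ leaves all but boundedly many temporal unknowns in a single block. The exponent has the optimal order: for small $\theta\ge0$, we construct a splitting into two blocks of comparable size with condition number $O(e^{C\theta N}\log N)$.

For arbitrary knots with relative mesh size $h$, every decomposition with $d$ sequential stages, blocks of size at most $q$ and condition number $\kappa$ satisfies $d(q+\log\kappa)\ge c\theta/h$.

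Finally, suppose that the temporal eigenvalues have non-negative real parts and that $\varepsilon\theta/h$ is sufficiently large. Then there are spatial solvers with relative residual $\varepsilon$ for which back substitution in any triangular form has relative error at least $e^{c\varepsilon\theta/h}$. For the Schur form, quasi-uniform knots and fixed small $\theta$, an inner tolerance of order $h$ is necessary and sufficient in the worst case.

## 1 Introduction

Space-time methods for parabolic problems replace time stepping by one large linear system, in the hope of solving it in parallel. We consider the model problem
$$\partial_tu-\Delta u=f\ \text{ in }\Omega\times(0,t_{\rm end}),$$
with initial data and homogeneous Dirichlet conditions. The Isogeometric Analysis (IgA) scheme of [14] uses splines and time-upwind test functions $v+\theta h\,\partial_tv$ on each time slab. It couples the slabs by a discontinuous Galerkin technique. The main cost of the associated multigrid method [11] is the solution of slab problems with the matrix
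$$\mathbf A=\mathbf K_t\otimes\mathbf M_x+\mathbf M_t\otimes\mathbf K_x. \tag{1.1}$$

Hofer, Langer and Neumüller [13] reduce (1.1) to shifted spatial problems, for which they construct robust preconditioners. Diagonalizing $\mathbf M_t^{-1}\mathbf K_t$ makes these problems independent, but their experiments show very large eigenvector condition numbers. They therefore turn to Schur decompositions, as in the Bartels–Stewart method [1], and solve the spatial problems one after another with a fixed tolerance.

Similar ill-conditioning was observed numerically for other temporal discretizations in [5, 16, 18]. For time-stepping schemes, Maday and Rønquist [19] obtain diagonalizability from unequal step sizes, and the resulting conflict between accuracy and conditioning is analysed in [10]. A centred difference scheme with eigenvector condition number $O(N^2)$ is studied in [17]. Upper error bounds for diagonalization with inexact solves appear in [7].

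The closest theoretical results concern banded Toeplitz matrices. Their resolvents grow exponentially at points around which the symbol winds [4, 20], and [3] treats block symbols arising in space-time IgA. A large resolvent can show that a complete diagonalization is ill-conditioned. It does not rule out a well-conditioned block diagonalization in the sense of [2, 9], and Toeplitz theory does not cover general knots. We are not aware of earlier lower bounds of this kind for the matrices of [13].

Our aim is to decide whether anything better lies between diagonalization and the Schur form. We fix the degree $p$ and take $0<\theta\le1$.

1. On fine uniform meshes with maximal smoothness, separating more than a bounded number of temporal unknowns from the rest requires a condition number $e^{c\theta N}$ (Theorem 3.4). For small $\theta$, the order of the exponent is attained (Theorem 4.1). The same construction shows that the obstruction disappears at $\theta=0$.
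2. For every knot vector, the number of sequential stages, the block size and the condition number obey a single trade-off (Theorem 3.5).
3. If the eigenvalues have non-negative real parts, as [13] presupposes, then no triangularization is robust under all spatial solvers of a fixed relative accuracy (Theorem 3.8).

The paper has the following structure. Section 2 describes the slab problem and compares it with exact integration in weighted norms. Section 3 contains the lower bounds. Section 4 gives the example that matches the first of them, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Splines in time and the slab problem

We rescale the slab to $(0,1)$ and absorb its length into $\mathbf K_x$. The spatial matrices $\mathbf K_x$ and $\mathbf M_x$ are symmetric and positive definite. Let $S$ be the space of complex-valued splines of degree $p\ge1$ on an open knot vector with interior multiplicities at most $p$. We write $n=N_t=\dim S$, and $h$ for the largest knot span.

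With $\delta=\theta h$ and the $L_2(0,1)$ inner product, $\mathbf K_t$ and $\mathbf M_t$ are the matrices of the forms
$$k(u,v)=(u',v+\delta v')+u(0)\overline{v(0)},\qquad m(u,v)=(u,v+\delta v').$$
Since
$$\operatorname{Re}k(v,v)=\delta\|v'\|^2+\tfrac12|v(0)|^2+\tfrac12|v(1)|^2,$$
the matrix $\mathbf K_t$ is invertible for $\theta>0$. We regard
$$V=\mathbf K_t^{-1}\mathbf M_t,\qquad T=\mathbf M_t^{-1}\mathbf K_t$$
as operators on $S$, the latter whenever it exists.

Norms on $S$ are $L_2$ norms, and $\operatorname{cond}X=\|X\|\|X^{-1}\|$ for a basis $X:\mathbb C^n\to S$. For quasi-uniform knots, using Euclidean norms of B-spline coefficients changes condition numbers only by a bounded factor. Unless stated otherwise, $c,C>0$ depend only on $p$ and, where quasi-uniformity is assumed, on its constant.

A *splitting* is a projector $\Pi=\Pi^2$ that commutes with $V$, or with $T$ if $\theta=0$. If $X^{-1}VX$ is block diagonal, every collection of blocks defines a splitting with $\|\Pi\|\le\operatorname{cond}X$. Conversely, orthonormal bases of the range and kernel of a non-trivial splitting give a two-block decomposition with $\operatorname{cond}X\le2\|\Pi\|$; see [9].

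The next lemma verifies the assumptions of [13] for small $\theta$. Its last step adapts the energy argument of Burman [6].

**Lemma 2.1.** *For quasi-uniform knots, there is $\theta_0\in(0,1]$, independent of $h$, with the following property. If $0\le\theta\le\theta_0$, then $T$ exists, its eigenvalues have non-negative real parts, and*
$$\|T\|\le C/h,\qquad\|(T+\mu)^{-1}\|\le3/\mu\quad(\mu>0).$$

*Proof.* We use the inverse inequalities $\|v'\|\le Ch^{-1}\|v\|$ and $|v(0)|^2+|v(1)|^2\le Ch^{-1}\|v\|^2$. For small $\theta$, they give
$$\operatorname{Re}m(v,v)\ge\tfrac12\|v\|^2,\quad|m(u,v)|\le\tfrac32\|u\|\|v\|,\quad|k(u,v)|\le Ch^{-1}\|u\|\|v\|.$$
Together with $\operatorname{Re}k(v,v)\ge0$, these imply existence and both norm bounds.

Decrease $\theta_0$ so that $\delta\|T\|\le\frac12$. Let $Tu=\lambda u$, $\alpha=\operatorname{Re}\lambda$ and $r=u'-\lambda u$. Then $(r,(1+\delta\lambda)u+\delta r)=-|u(0)|^2$. Multiplying by $1+\delta\lambda$ and taking real parts gives
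$$\alpha|1+\delta\lambda|^2\|u\|^2=\tfrac12|1+\delta\lambda|^2|u(1)|^2+\delta(1+\delta\alpha)\|r\|^2+\tfrac12(1-\delta^2|\lambda|^2)|u(0)|^2\ge0.\qquad\square$$

### 2.2 Comparison with exact integration

Let $Jf(t)=\int_0^tf$ and $\|v\|_\sigma=\|e^{-\sigma t}v\|$. Weighted estimates for streamline diffusion go back to [15]. We need one that holds for all knot vectors.

**Lemma 2.2.** *There is $C_p\ge1$ such that, for every knot vector, every $0<\theta\le1$ and $\ell=C_ph/\theta$,*
$$\|Vf-Jf\|_\sigma\le\ell\|f\|_\sigma\qquad(f\in S,\ 0\le\sigma\le1/\ell). \tag{2.1}$$

*Proof.* Put $u=Vf$ and $e=u-Jf$. Since $k(Jf,v)=m(f,v)$, integration by parts gives
$$0=k(e,v)=e(1)\overline{v(1)}-(e-\delta e',v')\qquad(v\in S).$$
Choosing $v=1$ first, we obtain
$$e(1)=0,\qquad(e-\delta e',w)=0\quad\text{for all }w\in S':=\{v':v\in S\}. \tag{2.2}$$

The B-splines $B_j$ of $S'$ form a non-negative partition of unity. Their supports $I_j$ have length at most $ph$, and almost every point lies in at most $p$ of them. For arbitrary knots, de Boor's stability estimate [22, Theorem 4.41] states that
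$$|c_j|^2|I_j|\le C\Big\|\sum_ic_iB_i\Big\|_{L_2(I_j)}^2. \tag{2.3}$$
Let $\varphi(t)=e^{-2\sigma t}$, choose $t_j\in I_j$, and put $\varphi_j=\varphi(t_j)$. Since $\sigma h\le1$, we have $|\varphi_j-\varphi|\le C\sigma h\varphi$ on $I_j$.

First test (2.2) with $w=\sum_j\varphi_je(t_j)B_j=\varphi(e+r_1)$. On $I_j$, we have $|e(t_j)-e(t)|^2\le ph\int_{I_j}|e'|^2$. Therefore
$$\|r_1\|_\sigma\le Ch(\|e'\|_\sigma+\sigma\|e\|_\sigma),\qquad\|e\|_\sigma^2\le\|e\|_\sigma\|r_1\|_\sigma+\delta\|e'\|_\sigma(\|e\|_\sigma+\|r_1\|_\sigma).$$
Now $\delta\le h$ and $\sigma h\le1/C_p$. For large $C_p$, it follows that
$$\|e\|_\sigma\le Ch\|e'\|_\sigma. \tag{2.4}$$

Next write $u'=\sum_jc_jB_j$ and test with $w=\sum_j\varphi_jc_jB_j=\varphi(e'+f+r_2)$. By (2.3), $\|r_2\|_\sigma\le C\sigma h\|e'+f\|_\sigma$. Since $e(1)=0$, we also have $\operatorname{Re}(e,\varphi e')\le\sigma\|e\|_\sigma^2$. Using (2.4), we find
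$$\delta\|e'\|_\sigma^2\le\sigma\|e\|_\sigma^2+\|e-\delta e'\|_\sigma\|f+r_2\|_\sigma\le C\sigma h^2\|e'\|_\sigma^2+Ch\|e'\|_\sigma\|f\|_\sigma.$$
Because $\sigma h^2\le\delta/C_p$, the first term can be absorbed for large $C_p$. Thus $\|e'\|_\sigma\le C\theta^{-1}\|f\|_\sigma$, and (2.4) gives (2.1). $\square$

**Lemma 2.3.** *Let $V$ be any operator on $S$ that satisfies (2.1) for some $\ell>0$. Then its spectral radius is at most $2\ell$. For $0<z\le1/(6\ell)$,*
$$\|(I+zV)^{-1}\|\le\frac65,\qquad\|(I-zV)^{-1}1\|\ge\frac{e^{z/2}/7-1}{z}.$$

*Proof.* Young's inequality gives $\|J\|_\sigma\le1/\sigma$. Taking $\sigma=1/\ell$ bounds the spectral radius. Since $\operatorname{Re}(Jf,f)\ge0$, we have $\operatorname{Re}((I+zV)f,f)\ge\frac56\|f\|^2$, which proves the first inequality.

Let $x=(I-zV)^{-1}1$, $g=1+z\int_0^1x$ and $\sigma=z/2$. With $J^*f(t)=\int_t^1f$, we have
$$(I+zJ^*)x=g+z(V-J)x.$$
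The inverse
$$(I+zJ^*)^{-1}f(t)=f(t)-z\int_t^1e^{-z(s-t)}f(s)\,ds$$
has $\sigma$-norm at most $3$. It maps $1$ to $e^{-z(1-t)}$, whose $\sigma$-norm equals $e^{-z/2}\|1\|_\sigma$. As $3z\ell\le\frac12$, we obtain
$$\|x\|_\sigma\le2|g|e^{-z/2}\|1\|_\sigma.$$
On the other hand, $\|1\|_\sigma=\|(I-zV)x\|_\sigma\le\frac{19}6\|x\|_\sigma$. Hence $|g|\ge e^{z/2}/7$, and $\|x\|\ge(|g|-1)/z$. $\square$

## 3 Lower bounds for space-time solvers

### 3.1 Block diagonalization

In this subsection, $S$ consists of $C^{p-1}$ splines on $N$ uniform elements, so $n=N+p$. We stretch the slab to $(0,N)$. This leaves the splittings unchanged and makes $\delta=\theta$.

As a basis, we use the restrictions of $\psi_j(t)=\psi(t-j+p+1)$, $1\le j\le n$, where $\psi$ is the cardinal B-spline supported in $[0,p+1]$. The Euclidean norm of the coefficients is equivalent to the $L_2$ norm, uniformly in $N$. We use it for the matrices in this subsection.

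The matrix $A_n(z)=\mathbf K_t-z\mathbf M_t$ has bandwidth $p$. It is Toeplitz except for its first and last $p\times p$ diagonal blocks, which do not depend on $n$. For $\theta\le1$,
$$\operatorname{Re}(k+m)(v,v)\ge\|v\|^2. \tag{3.1}$$
The same inequality holds on the two half-lines obtained by removing one endpoint.

The Toeplitz part multiplies the sequence $(w^j)$ by a Laurent polynomial $a_z(w)=\hat k(w)-z\hat m(w)$. By Poisson summation, for $w=e^{i\xi}$ and $\omega_l=\xi+2\pi l$,
$$\hat k=is_1+\theta s_2,\qquad\hat m=s_0-i\theta s_1,\qquad s_j=\sum_{l\in\mathbb Z}\omega_l^j\Big(\frac{\sin(\omega_l/2)}{\omega_l/2}\Big)^{2p+2}.$$
In particular, $\operatorname{Re}\hat m=s_0>0$ on the unit circle.

**Lemma 3.1.** *There is $c>0$ such that, for $0<\theta\le1$ and $\gamma=c\theta$, the function $\hat m$ has no zeros and $\Phi=\hat k/\hat m$ is injective on the annulus $\big|\log|w|\big|\le4\gamma$. The Jordan curves $\Gamma_s=\Phi(\{|w|=e^s\})$ are nested and move inwards as $s$ increases. Moreover, $\Gamma_0\subset\{\operatorname{Re}z\ge0\}$.*

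*Proof.* Put $\rho_j=s_j/s_0$ and $\Sigma_j=\sum_l\omega_l^{-j}$. On $(0,2\pi)$, we have $\rho_2>0$ and $\rho_1/\rho_2=\Sigma_{2p+1}/\Sigma_{2p}$. By the Cauchy–Schwarz inequality,
$$\Big(\frac{\rho_1}{\rho_2}\Big)'=\frac{2p\,\Sigma_{2p+1}^2-(2p+1)\Sigma_{2p}\Sigma_{2p+2}}{\Sigma_{2p}^2}<0.$$
At $\xi=0$, we have $\rho_1=\rho_2=0$ and $\rho_1'=1$. Thus $(\rho_1,\rho_2)$ is a smooth embedding of the unit circle. It does not depend on $\theta$, and its inverse is Lipschitz.

Write $\Phi=\alpha+i\beta$ on the circle. Direct calculation gives
$$\alpha=\frac{\theta(\rho_2-\rho_1^2)}{1+\theta^2\rho_1^2}\ge0,\qquad\rho_1=\frac{\beta}{1+\theta\alpha},\qquad\theta\rho_2=\alpha+\theta\beta\rho_1.$$
So $(\rho_1,\theta\rho_2)$ is a Lipschitz function of $\Phi$, uniformly in $\theta$. Consequently,
$$|\Phi(w)-\Phi(w')|\ge c\theta|w-w'|\qquad(|w|=|w'|=1).$$

On a fixed annulus around the circle, $\hat m$ has no zeros and $\Phi$ is holomorphic and bounded, uniformly in $\theta$. The divided difference $(\Phi(w)-\Phi(w'))/(w-w')$ therefore has uniformly bounded derivatives on a smaller annulus. Hence it cannot vanish when both arguments are within a sufficiently small multiple of $\theta$ of the circle. This proves injectivity, and the image curves are then nested.

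Finally, $\Phi(e^{-s})=-s+O(s^2)$ is negative for small $s>0$, so it lies outside $\Gamma_0$. This determines the direction of nesting. $\square$

Let $E$ be the $n\times2p$ matrix of unit vectors with indices $n-p+1,\dots,n,1,\dots,p$. We next show that a rank-one change moves almost all eigenvalues across a fixed curve. The diagonal scaling in the proof is the classical device of Schmidt and Spitzer [21]. Zeros are counted with multiplicity.

**Lemma 3.2.** *Fix $\theta\in(0,1]$. There are a smooth Jordan curve $\mathcal C$, vectors $\mathbf b,\mathbf c\in\mathbb C^{2p}$, integers $r_1,r_2\ge0$ and a constant $C_\theta$, all independent of $n$, with the following properties. For large $n$ and $\widetilde A_n=A_n+E\mathbf b\mathbf c^TE^T$:*

*(a) $\det A_n$ has $n-r_1$ zeros inside $\mathcal C$;*

*(b) $\det\widetilde A_n$ has $r_2$ zeros inside $\mathcal C$;*

*(c) on $\mathcal C$, we have $\|\widetilde A_n^{-1}\|\le C_\theta$ and $|\det A_n/\det\widetilde A_n|\le C_\theta e^{-\gamma n}$.*

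*Proof. Step 1: reduction to fixed size.* Let $s\in\{0,3\gamma\}$ and $D=\operatorname{diag}(e^{sj})$. Let $L_{s,n}(z)$ be the circulant with symbol $a_z(e^sw)$. Then
$$D^{-1}A_nD=L_{s,n}+EF_sE^T,$$
where the $2p\times2p$ matrix $F_s(z)$ is affine in $z$ and independent of $n$.

The polynomial $\det L_{s,n}$ has exactly $n$ zeros, all on $\Gamma_s$. Away from $\Gamma_s$, the inverse $L_{s,n}^{-1}$ is bounded uniformly in $n$, locally uniformly in $z$. There we have
$$\det A_n=\det L_{s,n}\,\det H_{s,n},\qquad H_{s,n}=I+F_sG_{s,n},\qquad G_{s,n}=E^TL_{s,n}^{-1}E. \tag{3.2}$$
The entries of $G_{s,n}$ have the form $\sum_{j\in\mathbb Z}\eta_{l+jn}$ with $|l|<2p$, where the $\eta_l$ are the Fourier coefficients of $1/a_z(e^sw)$. Hence $G_{s,n}$ and $H_{s,n}$ converge locally uniformly on $\mathbb C\setminus\Gamma_s$ to holomorphic limits $G_s$ and $H_s$.

Let $L_s$ be the convolution operator on $\ell_2(\mathbb Z)$ with the same symbol, and let $E$ now also denote the embedding of the indices $-p+1,\dots,p$. The map $y\mapsto L_s^{-1}Ey$ identifies $\ker H_s$ with $\ker(L_s+EF_sE^T)$.

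The latter operator is the direct sum of the two scaled half-line matrices. Before scaling, these are $A_+(z)$ on the indices $j\ge1$, containing the initial boundary, and $A_-(z)$ on $j\le0$, containing the final boundary. Thus
$$\dim\ker H_s=\dim\mathcal N_s^++\dim\mathcal N_s^-,\qquad\mathcal N_s^\pm=\{x:A_\pm x=0,\ (e^{-sj}x_j)\in\ell_2\}. \tag{3.3}$$
For large $|j|$, a solution of $A_\pm x=0$ is a combination of sequences $j^\nu w^j$ with $a_z(w)=0$. It belongs to $\mathcal N_s^+$ exactly when only roots with $|w|<e^s$ occur. It belongs to $\mathcal N_s^-$ exactly when only roots with $|w|>e^s$ occur.

*Step 2: the kernels.* The point $z=-1$ lies outside $\Gamma_0$, so $a_{-1}$ has no roots in $1\le|w|\le e^{3\gamma}$. Hence $\mathcal N_{3\gamma}^\pm=\mathcal N_0^\pm$ at this point, and these spaces are trivial by (3.1). Thus $\det H_{3\gamma}$ is not identically zero on the exterior of $\Gamma_{3\gamma}$.

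For $z$ inside $\Gamma_0$, the symbol $a_z=\hat m(\Phi-z)$ has winding number $\pm1$. A Toeplitz operator with a continuous non-vanishing symbol is Fredholm, with index equal to minus the winding number [4]. The operators $A_\pm$ are finite-rank perturbations of Toeplitz operators whose symbols wind in opposite directions. One of them therefore has index $1$. By (3.3),
$$\det H_0=0\quad\text{everywhere inside }\Gamma_0. \tag{3.4}$$

Choose $z_0$ strictly between $\Gamma_0$ and $\Gamma_{3\gamma}$ with $\det H_{3\gamma}(z_0)\ne0$. Then $\mathcal N_0^+\subset\mathcal N_{3\gamma}^+=\{0\}$. The symbol $a_{z_0}$ has exactly one root $w_0$ in $1\le|w|\le e^{3\gamma}$, and this root is simple. An element of $\mathcal N_0^-$ in which $w_0^j$ does not occur belongs to $\mathcal N_{3\gamma}^-=\{0\}$. Hence $\ker H_0(z_0)$ is one-dimensional.

*Step 3: the rank-one change.* Let $y$ span this kernel. Since $y=-F_0G_0y$ at $z_0$, we have $G_0(z_0)y\ne0$. Choose $\mathbf b\notin\operatorname{ran}H_0(z_0)$ and $\mathbf c$ with $\mathbf c^TG_0(z_0)y\ne0$. Then
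$$\widetilde H=H_0+\mathbf b\mathbf c^TG_0$$
is invertible at $z_0$.

The functions $\det\widetilde H$ inside $\Gamma_0$ and $\det H_{3\gamma}$ outside $\Gamma_{3\gamma}$ have only countably many zeros. We choose $\mathcal C=\Gamma_{s_*}$, with $\gamma<s_*<2\gamma$, so that it avoids them.

*Step 4: conclusion.* Apply the argument principle on $\mathcal C$ to (3.2) with $s=3\gamma$. The circulant determinant contributes $n$. For large $n$, the second factor has the same winding number as $\det H_{3\gamma}$. This proves (a), with $r_1\ge0$ because $\deg\det A_n\le n$.

Similarly, $\det\widetilde A_n=\det L_{0,n}\det\widetilde H_n$, where $\widetilde H_n=H_{0,n}+\mathbf b\mathbf c^TG_{0,n}\to\widetilde H$. The zeros of $\det L_{0,n}$ lie outside $\mathcal C$, which proves (b).

The Woodbury formula bounds $\widetilde A_n^{-1}$ on $\mathcal C$ in terms of $L_{0,n}^{-1}$ and $\widetilde H_n^{-1}$. For $z\in\mathcal C$, the function $1/a_z$ is holomorphic near the closed annulus $\big|\log|w|\big|\le\gamma$. Therefore $H_{0,n}-H_0=O(e^{-\gamma n})$ uniformly on $\mathcal C$. Together with (3.4), this proves (c). $\square$

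The following lemma is a quantitative matrix version of an idea from Cowen–Douglas theory [8]. On a connected family of one-dimensional eigenspaces, a commuting projector acts everywhere as $0$ or everywhere as $1$.

**Lemma 3.3.** *Let $B(z)$ be a matrix polynomial with $\det B\not\equiv0$ that commutes with a projector $\Pi$. Suppose that $\widetilde B=B+uv^T$, with constant vectors $u,v$, is invertible on a smooth Jordan curve $\mathcal C$. Let $\det\widetilde B$ have $r_2$ zeros inside $\mathcal C$, and put $\chi=\det B/\det\widetilde B$. Assume that, on $\mathcal C$,*
$$|\chi|\le\tfrac14,\qquad|\chi|\,\|\Pi\|^2\|\widetilde B^{-1}\|\,\|u\|\,\|v\|\le\tfrac3{16}.$$
*Then, for $Q=\Pi$ or $Q=I-\Pi$, the polynomial $\det(B|_{\operatorname{ran}Q})$ has at most $r_2$ zeros inside $\mathcal C$.*

*Proof.* Define $\phi_Q=v^T\widetilde B^{-1}Qu$. Where $B$ is invertible, the Sherman–Morrison formula gives
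$$\widetilde B^{-1}=B^{-1}-\chi B^{-1}uv^TB^{-1},\qquad\phi_\Pi=\chi\,v^TB^{-1}\Pi u.$$
Since $\Pi$ commutes with $B^{-1}$ and $\Pi^2=\Pi$, it follows that
$$\phi_\Pi-\phi_\Pi^2=\chi\,v^T\Pi\widetilde B^{-1}\Pi u.$$
By continuity, this identity holds on all of $\mathcal C$. Thus $|\phi_\Pi(1-\phi_\Pi)|\le\frac3{16}$, so at each point $|\phi_\Pi|\le\frac14$ or $|1-\phi_\Pi|\le\frac14$.

As $\mathcal C$ is connected, the same alternative holds throughout. Moreover, $\phi_\Pi+\phi_{I-\Pi}=1-\chi$. Hence one of the two choices of $Q$ satisfies $|\phi_Q|\le\frac12$ on $\mathcal C$. By Rouché's theorem,
$$\det\big(B+(I-Q)uv^T\big)=(1-\phi_Q)\det\widetilde B$$
has $r_2$ zeros inside $\mathcal C$. The matrix on the left is block triangular with respect to $\operatorname{ran}Q\oplus\ker Q$, and one of its diagonal blocks is $B|_{\operatorname{ran}Q}$. $\square$

**Theorem 3.4.** *Consider $C^{p-1}$ splines on $N$ uniform elements. There is $c=c(p)>0$ such that, for every $\theta\in(0,1]$, there are $r$ and $N_0$, depending only on $p$ and $\theta$, with the following properties for $N\ge N_0$.*

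*(i) Every splitting with $r<\operatorname{rank}\Pi<n-r$ satisfies $\|\Pi\|>e^{c\theta N}$.*

*(ii) If $X^{-1}VX$ is block diagonal and $\operatorname{cond}X\le e^{c\theta N}$, then one block has size at least $n-r$.*

*Proof.* Let $\|\Pi\|\le e^{\gamma N/3}$, and put
$$B(z)=A_n(-1)^{-1}A_n(z)=(I+V)^{-1}(I-zV),\qquad u=A_n(-1)^{-1}E\mathbf b,\qquad v=E\mathbf c.$$
By (3.1), $A_n(-1)$ and its inverse are uniformly bounded. Lemma 3.2 shows that the hypotheses of Lemma 3.3 hold for large $N$. For the resulting $Q$, the polynomial $\det(B|_{\ker Q})$ has degree at most $n-\operatorname{rank}Q$. Counting the zeros of $\det B$ inside $\mathcal C$ gives
$$n-r_1\le r_2+n-\operatorname{rank}Q.$$
This proves (i) with $r=r_1+r_2$.

For (ii), assume also that $n>3r$. By (i), every sum of block sizes lies in $[0,r]\cup[n-r,n]$. The partial sums must cross this gap, so some block has size at least $n-2r>r$. Applying (i) to that block shows that its size is at least $n-r$. $\square$

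### 3.2 Block triangular decompositions

We return to the slab $(0,1)$ and to arbitrary knots. A matrix has *type $(d,q)$* if it is block upper triangular with $d$ diagonal blocks, each of which is itself block diagonal with blocks of size at most $q$. Back substitution for (1.1) then has $d$ consecutive stages. Each stage consists of independent systems that couple at most $q$ spatial problems.

Diagonalization has type $(1,1)$. The complex and real Schur forms have $q=1$ and $q=2$, respectively. For a fixed partition, the matrices of a given type form an algebra. It therefore does not matter whether we transform $V$, transform $T$, or bring both $\mathbf K_t$ and $\mathbf M_t$ into this form by a two-sided transformation.

**Theorem 3.5.** *Let the knots be arbitrary and $0<\theta\le1$. If $X^{-1}VX$ has type $(d,q)$, then*
$$d\,(q+\log\operatorname{cond}X)\ge c\,\theta/h.$$
*If instead $X^{-1}\widetilde VX$ has type $(d,q)$, where $\|\widetilde V-V\|\le\eta$ and $0<\eta<1$, then the same bound holds with $\theta/h$ replaced by $\min\{\theta/h,\log(1/\eta)\}$.*

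*Proof.* Put $\kappa=\operatorname{cond}X$, $z=1/(6\ell)$ and
$$B=(I-zV)(I+zV)^{-1}=2(I+zV)^{-1}-I.$$
By Lemma 2.3, $\|B\|\le4$, and all eigenvalues of $B$ have modulus at least $\frac12$. The matrix $Z=X^{-1}BX$ has type $(d,q)$.

Let $\mathcal F_j$ be the span of the first $j$ groups of columns of $X$. Let $Q_j$ be the orthogonal projector onto $\mathcal H_j=\mathcal F_j\ominus\mathcal F_{j-1}$. With respect to these orthogonal spaces, $B=D+U$, where $U$ is strictly block upper triangular and $D$ has the diagonal blocks $B_j=Q_jB|_{\mathcal H_j}$. We have $\|B_j\|\le4$ and $\|U\|\le8$.

If $X_j$ is the $j$-th group of columns and $Y_j=Q_jX_j$, then $B_jY_j=Y_jZ_{jj}$. Moreover, $\operatorname{cond}Y_j\le\kappa$, because
$$\|Y_jx\|=\operatorname{dist}(X_jx,\mathcal F_{j-1})\ge\|x\|/\|X^{-1}\|.$$

Each small block of $Z_{jj}$ corresponds to an invariant subspace of $B_j$ of some dimension $q'\le q$. On this subspace, the singular values of $B_j$ are at most $4$ and their product is at least $2^{-q'}$. So the inverse has norm at most $8^q$ there. It follows that $\|Z_{jj}^{-1}\|\le\kappa8^q$ and $\|D^{-1}\|\le\kappa^28^q$.

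Since $(D^{-1}U)^d=0$, the finite Neumann series gives $\|B^{-1}\|\le\frac17(8^{q+1}\kappa^2)^d$. Using $(I-zV)^{-1}=(I+zV)^{-1}B^{-1}$ and Lemma 2.3, we obtain
$$\frac{e^{z/2}/7-1}{z}\le(8^{q+1}\kappa^2)^d.$$
For $z$ above an absolute constant, this implies $d(q+\log\kappa)\ge z/20$. For smaller $z$, the claim follows from $d(q+\log\kappa)\ge1$.

We have used only (2.1). For the perturbed operator, put $\ell'=2\max\{\ell,1/\log(1/\eta)\}$. If $0\le\sigma\le1/\ell'$, then
$$\|\widetilde V-V\|_\sigma\le\eta e^\sigma\le\sqrt\eta\le1/\log(1/\eta).$$
Thus $\widetilde V$ satisfies (2.1) with $\ell'$ in place of $\ell$. $\square$

**Remark 3.6.** In particular, every eigenvector basis has $\operatorname{cond}X\ge e^{c\theta/h-1}$, however the knots are placed. For fixed $\theta$ and quasi-uniform knots, the $n$ stages of the Schur form are optimal up to a constant factor among all exact decompositions with bounded $q$ and bounded condition number.

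**Remark 3.7.** The constants above depend on $p$, but a large degree does not help diagonalization either. For arbitrary knots and $\theta>0$, we have $Vf=Jf$ whenever $Jf\in S$. Hence $V^j1=t^j/j!$ for $j\le p$. If $X^{-1}VX$ is diagonal, Hölder's inequality gives
$$\|V^j1\|\le\operatorname{cond}X\,\|V^p1\|^{j/p}.$$
Using $p!\ge(p/e)^p$ and $j!\le e\sqrt j\,(j/e)^j$, we get $\operatorname{cond}X\ge(p/j)^j/\big(e\sqrt{j(2j+1)}\big)$. For $p\ge3$, the choice $j=\lfloor p/e\rfloor$ yields $\operatorname{cond}X\ge e^{p/e}/(5p)$ in the $L_2$ norm.

### 3.3 Schur decomposition with inexact spatial solvers

Let $Z=X^{-1}TX$ be upper triangular, with diagonal entries $\lambda_i$ satisfying $\operatorname{Re}\lambda_i\ge0$. After transforming the right-hand side, the method of [13] computes, for $i=n,\dots,1$,
$$g_i=f_i-\sum_{j>i}Z_{ij}\mathbf M_xy_j,\qquad(\mathbf K_x+\lambda_i\mathbf M_x)y_i=g_i+r_i.$$
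It returns $\tilde u=(X\otimes I)y$. Here $r_i$ is the residual of the inner solver. We measure it in the norm given by the preconditioner of [13]:
$$\|r_i\|_{P_i^{-1}}\le\varepsilon\|g_i\|_{P_i^{-1}},\qquad P_i=\mathbf K_x+\Lambda_i\mathbf M_x,\qquad\Lambda_i=\operatorname{Re}\lambda_i+|\operatorname{Im}\lambda_i|. \tag{3.5}$$

Let $u$ be the exact discrete solution. Let $\mu_1$ be the smallest eigenvalue of $(\mathbf K_x,\mathbf M_x)$, with eigenvector $\phi_1$. We use the energy norm
$$|\!|\!|v|\!|\!|^2=\int_0^1v(t)^*(\mathbf M_x+\mathbf K_x)v(t)\,dt.$$

**Theorem 3.8.** *Let $0<\theta\le1$ and $0<\varepsilon\le1$. Suppose that $T$ exists and that its eigenvalues have non-negative real parts. Let $X$ be any basis that triangularizes $T$.*

*(i) Let the knots be arbitrary and $\varepsilon\theta/h\ge C(1+\mu_1)$. Then there are linear inner solvers satisfying (3.5) such that, for the time-independent source $\phi_1$ and zero initial data,*
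$$|\!|\!|\tilde u-u|\!|\!|\ge e^{c\varepsilon\theta/h}\,|\!|\!|u|\!|\!|.$$

*(ii) Let the knots be quasi-uniform, $\theta\le\theta_0$, $h\le c\theta$ and $\varepsilon\operatorname{cond}X\le ch$. Then, for all inner solvers satisfying (3.5) and all right-hand sides,*
$$|\!|\!|\tilde u-u|\!|\!|\le C\,\frac{\varepsilon\operatorname{cond}X}{h}\,|\!|\!|u|\!|\!|.$$

*Proof.* We work in an $\mathbf M_x$-orthonormal spatial eigenbasis and label components by their eigenvalue $\mu$, repeated according to multiplicity.

(i) Put $z=\varepsilon/(6\ell)$ and use the solvers
$$y_i=(\mathbf K_x+(\lambda_i-z)\mathbf M_x)^{-1}g_i.$$
By Lemma 2.3, $|\mu+\lambda_i|\ge|\lambda_i|\ge1/(2\ell)$. Hence the solvers are well defined, and
$$|r_{i\mu}|=\frac{z}{|\mu+\lambda_i-z|}\,|g_{i\mu}|\le\frac\varepsilon2|g_{i\mu}|.$$
This proves (3.5).

Back substitution with these solvers solves (1.1) exactly with $\mathbf K_x$ replaced by $\mathbf K_x-z\mathbf M_x$, whatever the choice of $X$. Our assumption ensures that $\zeta=z-\mu_1\ge z/2$ and that $z$ is large. Both $u$ and $\tilde u$ are products of $\phi_1$ with a function of time. These functions are
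$$(I+\mu_1V)^{-1}V1\qquad\text{and}\qquad\zeta^{-1}\big((I-\zeta V)^{-1}1-1\big),$$
respectively. Since $V1=t$, Lemma 2.3 shows that the first has norm less than $1$. The second has norm at least $(e^{\zeta/2}/7-1-\zeta)/\zeta^2$. For large $z$, the relative error is therefore at least $e^{z/5}$.

(ii) We may assume $\ell\le\frac16$ and $\varepsilon\le\frac12$. For $\mu\le1$, apply (2.1) and Lemma 2.3 to $(T+\mu)^{-1}=(I+\mu V)^{-1}V$. For $\mu\ge1$, apply Lemma 2.1. Together they give
$$\|(T+\mu)^{-1}\|\le C/(1+\mu).$$
Lemma 2.1 also gives $\mu+\Lambda_i\le Ch^{-1}(1+\mu)$. Since $|\mu+\lambda_i|\le\mu+\Lambda_i$, condition (3.5) implies $\|r_i\|_{P_i^{-1}}\le2\varepsilon\|y_i\|_{P_i}$.

The error satisfies $(T+\mu)(\tilde u_\mu-u_\mu)=Xr_\mu$. Therefore
$$|\!|\!|\tilde u-u|\!|\!|^2\le\frac{C\|X\|^2}{h}\sum_i\|r_i\|_{P_i^{-1}}^2\le\frac{C\varepsilon^2\|X\|^2}{h}\sum_i\|y_i\|_{P_i}^2\le\frac{C\varepsilon^2(\operatorname{cond}X)^2}{h^2}\,|\!|\!|\tilde u|\!|\!|^2.$$
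The triangle inequality and the smallness assumption on $\varepsilon$ complete the proof. $\square$

**Remark 3.9.** Take quasi-uniform knots, fixed $0<\theta\le\theta_0$ and bounded $\mu_1$. The spectral assumption then holds by Lemma 2.1, and the Schur basis has bounded condition number. So the tolerance that guarantees a small relative error has exact order $h$. With the preconditioners of [13], it is reached after $O(\log(1/h))$ MinRes steps. Part (i) is a worst-case statement about the stopping criterion. We do not claim that the MinRes iterates attain this worst case.

## 4 An example of a splitting with optimal exponent

We now show that the exponent in Theorem 3.4 has the correct dependence on both $N$ and $\theta$. The construction cuts the spectrum along a horizontal line. It uses a determinant bound of a kind that is classical for dissipative operators [12].

**Theorem 4.1.** *Consider $C^{p-1}$ splines on $N$ uniform elements. There are $\theta_1,N_1,c,C>0$, depending only on $p$, such that for $0\le\theta\le\theta_1$ and $N\ge N_1$ there is a splitting with*
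$$cn\le\operatorname{rank}\Pi\le n/2,\qquad\|\Pi\|\le Ce^{C\theta N}\log N.$$

*Proof. Step 1: structure of $T$.* Let $Y$ be the operator $hT$ for $\theta=0$, so that $(Yu,v)=h(u',v)+hu(0)\overline{v(0)}$. By the inverse inequalities, $\|Y\|\le C$. The Hermitian part of $Y$ is positive semidefinite and has rank at most two.

The upwind terms change the forms $m$ and $hk$ by at most $C\theta\|u\|\|v\|$. For small $\theta$, therefore, $\|hT-Y\|\le C_1\theta$. The operator
$$W=hT+(C_1\theta+1/n)I$$
satisfies $\|W\|\le C_0$ for some $C_0=C_0(p)$, and $\operatorname{Re}(Wv,v)\ge\|v\|^2/n$. Its eigenvalues $\alpha_j+i\beta_j$ have $\alpha_j>0$, and
$$\tau:=\sum_j\alpha_j=\operatorname{Re}\operatorname{tr}W\le C(1+\theta n).$$

*Step 2: a balanced cut.* The skew-Hermitian part of $Y$ has squared Frobenius norm at least $cn$. Indeed, the normalized B-spline basis is uniformly stable. In this basis, the interior entries $(j,j+p)$ of the skew part of the form equal a non-zero constant. Hence
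$$\sum_j\beta_j^2\ge-\operatorname{Re}\operatorname{tr}(hT)^2\ge-\operatorname{Re}\operatorname{tr}Y^2-C\theta n\ge cn-C-C\theta n.$$
For small $\theta$ and large $N$, the right-hand side is at least $cn/2$.

The spectrum is bounded and symmetric about the real axis. So there is $y_0=y_0(p)>0$ such that a fixed positive fraction of the eigenvalues satisfy $\beta_j\ge2y_0$. For $y\in(y_0,2y_0)$, let $\Pi_y$ be the spectral projector for the eigenvalues with $\beta_j>y$. Its rank lies between $cn$ and $n/2$, after adjusting $c$.

*Step 3: the resolvent on the cut.* Let $z=x+iy$ with $x>0$. Then
$$\|(W+\bar z)v\|^2-\|(W-z)v\|^2=4x\operatorname{Re}(Wv,v)\ge0.$$
Thus $(W-z)(W+\bar z)^{-1}$ is a contraction, and its smallest singular value is at least the modulus of its determinant. Since $\|(W+\bar z)^{-1}\|\le1/x$, we obtain
$$\|(W-z)^{-1}\|\le\frac1x\prod_j\Big(1+\frac{4x\alpha_j}{(x-\alpha_j)^2+(y-\beta_j)^2}\Big)^{1/2}. \tag{4.1}$$
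For each $j$, either $|x-\alpha_j|\ge x/2$ or $x\le2\alpha_j$. The logarithm of the product is therefore at most $8\Psi_1(y)+\frac12\Psi_2(y)$, where
$$\Psi_1(y)=\sup_{x>0}\sum_j\frac{\alpha_jx}{x^2+(y-\beta_j)^2},\qquad\Psi_2(y)=\sum_j\log\Big(1+\frac{8\alpha_j^2}{(y-\beta_j)^2}\Big).$$

Up to a factor $\pi$, the function $\Psi_1$ is the Poisson maximal function of a positive measure of mass $\tau$. The weak-type maximal inequality [23] gives $|\{\Psi_1>s\}|\le C\tau/s$ for $s>0$. Direct integration gives $\int_{\mathbb R}\Psi_2=2\pi\sqrt8\,\tau$. We can therefore choose $y\in(y_0,2y_0)$ with $\Psi_1(y)+\Psi_2(y)\le C\tau$.

For this $y$, (4.1) bounds the resolvent by $e^{C\tau}/x$ when $x\ge1/(2n)$. For all real $x\le1/(2n)$, Step 1 bounds it by $(1/n-x)^{-1}$. On the circle $|z|=2C_0$, it is at most $1/C_0$. Integrating over the boundary of $\{|z|<2C_0,\ \operatorname{Im}z>y\}$ yields $\|\Pi_y\|\le Ce^{C\tau}\log n$. $\square$

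**Remark 4.2.** For fixed small $\theta>0$ and large $N$, consider the splittings with $cn\le\operatorname{rank}\Pi\le n/2$. By Theorems 3.4 and 4.1, the least value of $\log\|\Pi\|$ among them lies between two positive multiples of $\theta N$ that depend only on $p$. At $\theta=0$, such a splitting exists with norm $O(\log N)$. The exponential obstruction is thus caused by the stabilization.

The condition numbers tabulated in [13] have $\theta N$ of order one or smaller. Our asymptotic lower bounds do not predict these particular values.

## 5 Conclusions

For fixed degree and fixed $0<\theta\le1$, the sequential character of the Schur approach in [13] cannot be removed by a better choice of temporal basis. On uniform meshes with maximal smoothness, a block diagonalization must either leave almost the whole slab coupled or be exponentially ill-conditioned. For small $\theta$, the exponent has exact order $\theta N$. On arbitrary meshes, well-conditioned exact decompositions with bounded blocks need at least a multiple of $\theta/h$ stages. Under the spectral assumption of [13], a fixed inner tolerance does not by itself guarantee a robust slab solver.

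These bounds concern block diagonal and block triangular forms. They do not apply to arrowhead factorizations or low-rank corrections, such as those of [5, 18], or to iterative methods that use other spatial shifts. The optimal constant in the exponent and its dependence on $p$ remain open.

## References

1. R. H. Bartels, G. W. Stewart. Solution of the matrix equation $AX+XB=C$. *Comm. ACM* 15:820–826, 1972.
2. C. A. Bavely, G. W. Stewart. An algorithm for computing reducing subspaces by block diagonalization. *SIAM J. Numer. Anal.* 16:359–367, 1979.
3. M. Bogoya, A. Böttcher, M. Ferrari, S. M. Grudsky, S. Serra-Capizzano. Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations. arXiv:2608.24151, 2026.
4. A. Böttcher, B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices.* Springer, 1999.
5. A. Bressan, A. Kushova, G. Loli, M. Montardini, G. Sangalli, M. Tani. Parallelization in time by diagonalization. arXiv:2403.07875, 2024.
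6. E. Burman. Consistent SUPG-method for transient transport problems: stability and convergence. *Comput. Methods Appl. Mech. Engrg.* 199:1114–1123, 2010.
7. G. Caklovic, R. Speck, M. Frank. A parallel-in-time collocation method using diagonalization: theory and implementation for linear problems. arXiv:2103.12571, 2021.
8. M. J. Cowen, R. G. Douglas. Complex geometry and operator theory. *Acta Math.* 141:187–261, 1978.
9. J. Demmel. The condition number of equivalence transformations that block diagonalize matrix pencils. *SIAM J. Numer. Anal.* 20:599–610, 1983.
10. M. J. Gander, L. Halpern, J. Ryan, T. T. B. Tran. A direct solver for time parallelization. In *Domain Decomposition Methods in Science and Engineering XXII.* Springer, 2016.
11. M. J. Gander, M. Neumüller. Analysis of a new space-time parallel multigrid algorithm for parabolic problems. *SIAM J. Sci. Comput.* 38:A2173–A2208, 2016.
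12. I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* AMS, 1969.
13. C. Hofer, U. Langer, M. Neumüller. Robust preconditioning for space-time isogeometric analysis of parabolic evolution problems. arXiv:1802.09277, 2018.
14. C. Hofer, U. Langer, M. Neumüller, I. Toulopoulos. Time-multipatch discontinuous Galerkin space-time isogeometric analysis of parabolic evolution problems. RICAM Report 2017-26, 2017.
15. C. Johnson, U. Nävert, J. Pitkäranta. Finite element methods for linear hyperbolic problems. *Comput. Methods Appl. Mech. Engrg.* 45:285–312, 1984.
16. U. Langer, M. Zank. Efficient direct space-time finite element solvers for parabolic initial-boundary value problems in anisotropic Sobolev spaces. arXiv:2008.01996, 2020.
17. J. Liu, X.-S. Wang, S.-L. Wu, T. Zhou. A well-conditioned direct PinT algorithm for first- and second-order evolutionary equations. arXiv:2108.01716, 2021.
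18. G. Loli, M. Montardini, G. Sangalli, M. Tani. An efficient solver for space-time isogeometric Galerkin methods for parabolic problems. arXiv:1909.07309, 2019.
19. Y. Maday, E. M. Rønquist. Parallelization in time through tensor-product space-time solvers. *C. R. Math. Acad. Sci. Paris* 346:113–118, 2008.
20. L. Reichel, L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.* 162–164:153–185, 1992.
21. P. Schmidt, F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. *Math. Scand.* 8:15–38, 1960.
22. L. L. Schumaker. *Spline Functions: Basic Theory.* Third edition, Cambridge University Press, 2007.
23. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.
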